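# The Asymptotically Optimal Length of Bitvector Jaccard Fingerprints for Sets of Equal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems such as BitShred replace each feature set by an $m$-bit fingerprint. They estimate the Jaccard index $J$ of two sets by dividing the number of bits set in both fingerprints by the number set in either. We determine, including the leading constant, how large $m$ must be for this ratio to be accurate.

For every pair of sets of size $N$ from a large feature space, we require error at most $\varepsilon\max(J,t)$ with probability $1-\delta$. Our results are asymptotic: $\varepsilon,t\to0$, $\ln(1/\delta)\gg\ln(1/(\varepsilon t))$, and $N\gg\ln(1/\delta)/(\varepsilon t)$. They cover all randomized encoders that are chosen independently of the data.

There is a threshold at $N_0=\ln(1/\delta)/(4\varepsilon^2t)$. For $N\le N_0$ the optimal length is $(1+o(1))N/(2\varepsilon t)$, and feature hashing attains it. For larger $N$ we give a new optimal encoder, whose length levels off at $\frac{27}{32}\ln(1/\delta)/(\varepsilon^3t^2)$. When $N\gg N_0$, every encoder in which each feature sets its own bits needs asymptotically four times this length.

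**Categories and Subject Descriptors:** E.2 [Data Storage Representations]; G.3 [Probability and Statistics]

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

Clustering a large collection of malware samples, documents or molecules takes a quadratic number of similarity computations, so each one must be cheap. BitShred, by Jang, Brumley and Venkataraman [1], hashes each feature to one position of a bitvector. It compares two bitvectors with an AND, an OR and two bit counts. Both the memory and the comparison time are proportional to the fingerprint length $m$.

The main theorem of [1] concerns two sets of size $N$. It states that the bitvector Jaccard is close to the true index when $m\gg N$, and its authors describe the fingerprints as near-optimal. This leaves three questions: (a) how many bits a given accuracy requires, (b) whether another way of setting the bits could serve the same comparison routine with fewer, and (c) if so, which way is best. Later work gives further upper bounds and other comparison routines (§2.3). We know of no matching lower bound for the bitvector Jaccard.

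Our starting point is that hash collisions push the estimate upward by a predictable amount. An encoder can offset part of this push by adding a few bits that understate similarity. More of the error budget is then available for discarding features, which shortens the fingerprint.

**Contributions.** For sets of equal size, in the asymptotic regime (3) below, we prove the following.

- We find the optimal length over all encoders, up to a factor $1+o(1)$ (Theorem 1). The lower bound allows each bit to be an arbitrary function of the whole set.
- We find the optimal length for encoders in which each feature sets its own bits (Theorem 2). This class contains feature hashing, Bloom filters and their subsampled versions. Above the threshold $N_0$, our encoder beats the whole class.
- We extend the bounds, up to constant factors, to any $t\le1$. This includes additive error (Corollary 3).

We also give a corrected, non-asymptotic version of the theorem of [1] (Lemma 1).

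## 2. THE CORE IDEA, BIAS CANCELLATION, AND THE RELATION TO PREVIOUS APPROACHES

### 2.1 Fingerprints & Accuracy

Let $G$ be a finite feature space. An *encoder* of length $m$ is a random map $f$ from the $N$-element subsets of $G$ to $\{0,1\}^m$. For two such sets $g_a,g_b$, put

$$J=\frac{|g_a\cap g_b|}{|g_a\cup g_b|},\qquad Y=\frac{S(f(g_a)\wedge f(g_b))}{S(f(g_a)\vee f(g_b))},\tag{1}$$

where $S$ counts set bits. Throughout, $0/0=0$. The encoder is *accurate* if, for each fixed pair, with probability at least $1-\delta$,

$$|Y-J|\le\varepsilon\max(J,t).\tag{2}$$

Thus the error is relative above the similarity floor $t$ and additive below it, as in the relative approximations of [11]. We write

$$L=\ln(1/\delta),\qquad \beta=\varepsilon t,\qquad N_0=\frac{L}{4\varepsilon^2t}.$$

Unless stated otherwise, limits are taken along any sequence of parameters with

$$\varepsilon\to0,\quad t\to0,\quad \frac{L}{\ln(1/\beta)}\to\infty,\quad \frac{\beta N}{L}\to\infty,\quad |G|\ge\frac{2N}{\beta^2}.\tag{3}$$

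Since $\beta N_0/L=1/(4\varepsilon)$, this regime includes both $N\ll N_0$ and $N\gg N_0$.

The theorem of [1] is stated without a floor, but it needs one. Its proof bounds the expected number of common bits by $k|g_a\cap g_b|$ for $k$ hash functions, which omits collisions between different features. For disjoint sets, $k=1$ and $m=N^{3/2}$, it asserts that $Y=0$ with probability tending to 1. By Lemma 1, in fact $Y\sim N/(2m)$.

### 2.2 Cancelling the Collision Bias

This subsection is informal. Suppose we keep a random sample of about $W$ features per set and hash it into $m$ bits. Write $J=st$, suppose $J$ is small, and measure errors in units of $\beta$. The permitted error is then $\max(1,s)$.

Collisions add a bias $x=W/(2m\beta)$. At confidence $1-\delta$, sampling adds noise $\sigma\sqrt s$, where $\sigma^2=4N_0(1/W-1/N)$. At $s=1$ the two must share the budget, so $x+\sigma\le1$.

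Now add a few MinHash values [3] to the sample. Two sets share a MinHash value with probability $J$, whereas they share a fraction of about $2J$ of their features. The new tokens therefore lower the estimate in proportion to $J$. With about $2x\varepsilon W$ of them, the bias becomes $x(1-s)$ and vanishes at $s=1$. The constraint relaxes to $\sigma\le2\sqrt{x(1-x)}$.

The lower bound shows that every encoder faces this tradeoff. Accuracy forces the bits, on average, to be close to degree-one functions of the features. This identifies a sample of features on which the encoder implicitly relies. We then move the overlap of two sets toward or away from that sample, which shifts the mean of $Y$ while leaving the mean of $J$ almost unchanged.

### 2.3 Related Approaches

**The same comparison routine.** GoldFinger [10] uses single-hash fingerprints and the ratio (1) to build nearest-neighbor graphs. Tripp [18] shows that the bias of such folded fingerprints grows linearly with the number of features. Pratap, Sohony and Kulkarni [16] preserve the Jaccard indices of $n$ sets with $O(N^2\log^2n)$ parity bits. Christiani and Pagh [5] obtain polylogarithmic length and additive error $O(1/\log n)$ within a size class, so lengths independent of $N$ were known. Subsampling before hashing appears in the Winnowing experiments of [1], and FOLD [2] hashes MinHash values into a bitmap. What is new in our encoder is the mixture of the two kinds of token and its calibration.

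**Other comparison routines.** The collision bias can also be removed at comparison time. This approach is taken by Swamidass and Baldi [17], by BinSketch [15], and by Clarkson, Ubaru and Yang [6]. When the decoder may be chosen freely, $b$-bit minwise hashing [12] achieves additive error $\varepsilon$ with $O(\varepsilon^{-2}L)$ bits. Pagh, Stöckel and Woodruff [14] prove that its variance is optimal up to a constant factor for a given amount of space. Our bounds concern the ratio (1). They show that this routine necessarily costs a third factor of $1/\varepsilon$ on large sets.

### 2.4 Scope and Rest of Paper

As in the theorem of [1], the two sets have equal size and are fixed before the hash functions are drawn. Our upper bounds assume fully random hash functions. Section 3 gives the encoder and the theorems, §4 compares the resulting lengths, and the Appendix contains the proofs.

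## 3. ENCODER OVERVIEW

The encoder has a sampling rate $p$, a number $R$ of correction tokens, and a length $m$. Its random choices are mutually independent and are shared by all sets.

- **SAMPLE.** Mark each feature of $G$ independently with probability $p$. Every marked feature of $g$ is a token of $g$.
- **CORRECT.** Draw $R$ uniformly random orderings of $G$. For each $j\le R$, add the token $(j,z_j)$, where $z_j$ is the first feature of $g$ in the $j$th ordering.
- **HASH.** Map each token to a uniformly random position in $[m]$ and set that bit.

Feature hashing is the case $p=1$, $R=0$. Let $m^*$ be the least length of any accurate encoder.

**Theorem 1.** *In the regime (3), $m^*=(1+o(1))M$, where*

$$\frac1M=2\varepsilon t\,\max_{0\le x\le1}\left\{\frac xN+\frac{x^2(1-x)}{N_0}\right\}.$$

*The encoder above attains this length. In particular,*

$$m^*\sim\frac{N}{2\varepsilon t}\quad\text{if }N\le N_0,\qquad m^*\sim\frac{27}{32}\cdot\frac{\ln(1/\delta)}{\varepsilon^3t^2}\quad\text{if }N/N_0\to\infty.$$

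*In the first case feature hashing attains it.*

The maximum is at $x=\min\{1,(1+\sqrt{1+3N_0/N})/3\}$, which gives the two special cases.

Call an encoder *union-preserving* if $f(g)=\bigvee_{z\in g}h(z)$ for a random map $h:G\to\{0,1\}^m$ with an arbitrary distribution. Let $m^*_\vee$ be the least length of an accurate encoder of this kind.

**Theorem 2.** *In the regime (3), $m_\vee^*=(1+o(1))M_\vee$, where*

$$\frac1{M_\vee}=2\varepsilon t\,\max_{0\le x\le1}\left\{\frac xN+\frac{x(1-x)^2}{4N_0}\right\}.$$

*The encoder above with $R=0$ attains this length. If $N/N_0\to\infty$, then $m^*_\vee/m^*\to4$.*

The proofs are in Appendices A and B.

## 4. EVALUATION

Table 1 evaluates the asymptotic formulas. We report no experiments.

| $N/N_0$ | Feature hashing | Best union-preserving encoder | Best encoder |
|---|---|---|---|
| 1 | 1 | 1 | 1 |
| 4 | 4 | 4 | 3.04 |
| 16 | 16 | 16 | 5.24 |
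| 64 | 64 | 23.53 | 6.30 |
| $\to\infty$ | $\to\infty$ | 27 | 6.75 |

*Table 1: Fingerprint lengths in units of $N_0/(2\varepsilon t)$.*

Subsampling alone gains nothing until $N=16N_0$. With correction tokens, the gain begins at $N=N_0$.

## 5. RELATED WORK

Theorem 1 is a Jaccard counterpart of the sharp dimension threshold for Johnson–Lindenstrauss projections due to Burr, Gao and Knoll [4]. Their maps are linear, whereas our lower bound must first find structure in an arbitrary map.

That step follows the idea of the Friedgut–Kalai–Naor theorem [9] and of Filmus's version for sparse inputs [7]: a Boolean function close to degree one has a simple form. We prove the averaged statement we need directly. The other tools are standard: the orthogonal decomposition on product spaces [13, Ch. 8], change of measure, and Freedman's inequality [8].

## 6. CONCLUSION

For sets of equal size in the regime (3), feature hashing is asymptotically optimal among all encoders up to $N_0$ features. Beyond that point, a sample of the features together with a few MinHash tokens is optimal.

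We have not determined the optimal length for sets of unequal sizes, for $N=O(L/\beta)$, or for failure probabilities larger than (3) allows. For fixed $t$ and $N=\Omega(N_0)$, we obtain only its order of magnitude.

## APPENDIX

## A. PROOF OF THEOREM 1

We use the following form of Freedman's inequality [8]. Suppose a martingale has increments of absolute value at most $b$, and its conditional variances sum to at most $v$. Then its final value differs from its initial value by more than $\sqrt{2v\lambda}+b\lambda$ with probability at most $2e^{-\lambda}$.

### A.1 The Effect of Hashing

**Lemma 1.** *Let $A,B$ be token sets of sizes $n_A,n_B$, with $n=|A\cup B|\ge1$. Apply HASH to both, and let $\lambda\ge1$. With probability at least $1-6e^{-\lambda}$,*

$$Y=J(A,B)+\frac{n_A(n-n_A)+n_B(n-n_B)}{2mn}+O(\mathcal E),\qquad \mathcal E=\frac{n^2}{m^2}+\sqrt{\frac\lambda m}+\frac\lambda n,$$

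*where the implied constant is absolute.*

The setting of [1], with $k$ hash functions, is $n_A=n_B=kN$. The middle term is then $(1-J)kN/(2m)$.

*Proof.* The middle term is at most $n/(4m)$. So the claim is trivial unless $\mathcal E$ is below a small absolute constant, which we now assume.

For $X\in\{A,B,A\cup B\}$, insert the tokens of $X$ one at a time. Let $\xi_X$ count those that hit a bit already set. Given the past, the $i$th token does so with probability $p_i=(i-1-\xi_{i-1})/m$, where $\xi_{i-1}$ is the count so far. Since $\sum_i p_i\le n^2/(2m)$, with probability at least $1-2e^{-\lambda}$ we have

$$\Big|\xi_X-\sum_i p_i\Big|\le n\sqrt{\lambda/m}+\lambda.$$

On this event $\xi_X=O(n^2/m+\lambda)$. Also $\sum_i p_i=|X|^2/(2m)+O(n(1+\xi_X)/m)$. Hence $\xi_X=|X|^2/(2m)+O(n\mathcal E)$. Using this for all three sets,

$$1+Y=\frac{n_A+n_B-\xi_A-\xi_B}{n-\xi_{A\cup B}}=\frac{n_A+n_B}{n}\Big(1+\frac n{2m}\Big)-\frac{n_A^2+n_B^2}{2mn}+O(\mathcal E).$$

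Finally, $(n_A+n_B)/n=1+J(A,B)$. ∎

### A.2 The Upper Bound

Write $s=J/t$ and $s^+=\max(1,s)$, so that (2) reads $|Y-J|\le\beta s^+$. Put $\lambda=L+\ln14$. All error terms in this subsection are uniform over pairs of sets.

**Lemma 2.** *Assume (3) and $N\ge N_0$. Let $x\in[1/3,1]$ and $y,\sigma\in[0,1]$. Set*

$$\frac1W=\frac1N+\frac{\sigma^2}{4N_0},\qquad p=\frac WN,\qquad R=\lfloor2y\varepsilon W\rfloor,\qquad m=\Big\lceil\frac W{2\beta x}\Big\rceil.$$

*Then, with probability at least $1-\delta$,*

$$\Big|\frac{Y-J}\beta-x(1-J)+ys(1-J^2)\Big|\le\sigma\sqrt s+o(s^+).$$

*Proof.* We have $W\ge4N_0/5$. So $\lambda/W=O(\varepsilon^2t)=o(\beta)$ and $R=(2y+o(1))\varepsilon W$.

Let $n=|g_a\cup g_b|=2N/(1+J)$. Let $I$ and $U$ be the sizes of the intersection and the union of the two token sets. Each ordering contributes one shared token with probability $J$, and two distinct tokens otherwise. Thus

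$$\mathbb EI=(pn+R)J,\qquad \mathbb EU=pn+R(2-J).$$

Since $pn=2W/(1+J)$,

$$\bar J:=\frac{\mathbb EI}{\mathbb EU}=J-\frac{RJ(1-J)}{\mathbb EU}=J-\beta ys(1-J^2)+o(\beta s).\tag{4}$$

Because $\lambda=o(W)$, with probability at least $1-6e^{-\lambda}$ both token sets have size $(1+o(1))W$ and $U=(1+o(1))pn$.

The variable $I-\bar JU$ has mean zero. It is a sum of independent terms, one per feature and one per ordering, each within 2 of its mean. As $\bar J\le J$, its variance is at most

$$p(1-p)n\big[J(1-\bar J)^2+(1-J)\bar J^2\big]+4RJ\le p(1-p)nJ+4RJ.$$

So, outside a further event of probability $2e^{-\lambda}$,

$$\Big|\frac IU-\bar J\Big|\le(1+o(1))\sqrt{\frac{\lambda(1-p)J(1+J)}W}+O\Big(\sqrt{\frac{\lambda\varepsilon J}W}+\frac\lambda W\Big).$$

Here $(1-p)/W=\sigma^2\varepsilon^2t/L$. The first square root is therefore $(1+o(1))\beta\sigma\sqrt{s+s^2t}$, and

$$|I/U-\bar J|\le\beta\big(\sigma\sqrt s+o(s^+)\big).\tag{5}$$

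Now condition on the tokens and apply Lemma 1. Since $U/m=O(\beta)$ and $\lambda/U=o(\beta)$, we have $\mathcal E=o(\beta)$. Outside an event of probability $6e^{-\lambda}$,

$$Y-I/U=\frac{W}{2m}(1-J)+o(\beta)=\beta x(1-J)+o(\beta).\tag{6}$$

Combining (4)–(6) proves the lemma, with failure probability at most $14e^{-\lambda}=\delta$. ∎

If $N\le N_0$, then $M=N/(2\beta)$. By Lemma 1, feature hashing with $m=\lceil M\rceil$ gives $|Y-J|\le(1+o(1))\beta$ with probability at least $1-\delta$.

If $N>N_0$, let $x\in[2/3,1]$ be the maximizer in Theorem 1. Apply Lemma 2 with $y=x$ and $\sigma=2\sqrt{x(1-x)}$. Then $m=\lceil M\rceil$. We have

$$x(1-s)-J\ \le\ x(1-J)-xs(1-J^2)\ \le\ x\max(1-s,0)+J^2,$$

and $J=st=o(s^+)$. Therefore

$$|Y-J|\le\beta\big(x|1-s|+\sigma\sqrt s+o(s^+)\big).$$

By the AM–GM inequality, $\sigma\sqrt s$ is at most $xs+(1-x)$, and also at most $x+(1-x)s$. Use the first bound for $s\le1$ and the second for $s\ge1$. This gives $|Y-J|\le(1+o(1))\beta s^+$.

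To remove the factor $1+o(1)$ in both cases, fix $\eta>0$ and run the construction with $(1-\eta)\varepsilon$ in place of $\varepsilon$. The encoder is then eventually accurate, and its length is at most $(1-\eta)^{-3}M+1$. Hence $m^*\le(1+o(1))M$.

### A.3 The Lower Bound

Take accurate encoders of length $m$ along a sequence satisfying (3). It suffices to show that every subsequence has a further subsequence on which $m\ge(1-o(1))M$. We may therefore pass to subsequences freely.

**Step 1: Test distributions.** Choose an even integer $Q\in[\beta^{-2},2\beta^{-2}]$ and identify $[N]\times[Q]$ with a subset of $G$. A string $u\in[Q]^N$ represents the set $\{(i,u_i):i\le N\}$. Put $w(u)=S(f(u))$. For a pair $(u,v)$, define

$$D=\frac{|\{i:u_i=v_i\}|}N=\frac{2J}{1+J},\qquad Z=\frac{2S(f(u)\wedge f(v))}{w(u)+w(v)}=\frac{2Y}{1+Y}.$$

Call the pair *bad* if (2) fails. Since $2J\le D+D^2$, every other pair satisfies

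$$|Z-D|\le2\varepsilon\max(J,t)\le\varepsilon\big(\max(D,2t)+D^2\big).\tag{7}$$

Given $r:[N]\times[Q]\to[0,1)$, let $\bar r_i$ be the mean of $r(i,\cdot)$. Define a law $P_r$ on pairs, independently at each position $i$:

- Draw $u_i$ uniformly.
- With probability $r(i,u_i)$, *copy* it to $v_i$.
- Otherwise draw $v_i=b$ with probability $(1-r(i,b))/(Q(1-\bar r_i))$.

Both $u$ and $v$ are uniform. If $r$ has overall mean $\rho$, then

$$\rho\le\mathbb E_rD\le\rho+1/Q,\qquad \operatorname{Var}_rD\le\mathbb E_rD/N.\tag{8}$$

Write $P_\rho$ when $r$ is the constant $\rho$.

Let $\Gamma=\{0,1/Q,\dots,1-1/Q\}$. Over the encoder's randomness, $\sum_{\rho\in\Gamma}P_\rho(\text{bad})$ has mean at most $\delta':=Q\delta$. Fix a realization $f$ with

$$P_\rho(\text{bad})\le\delta'\quad\text{for all }\rho\in\Gamma.$$

By (3), $\ln(1/\delta')=(1-o(1))L$, $\delta'=o(\beta^2)$ and $1/N=o(\beta)$.

Under $P_{1/2}$, given $u$, we have $J\ge1/3$ with probability at least $1/2$. Such a pair is bad if $w(u)=0$. Hence

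$$\Pr[w(u)=0]\le2\delta'.\tag{9}$$

**Step 2: The fingerprint is nearly of degree one.** For $w>0$, let $e_w(z)=\sqrt2e^{-wz}\in L^2(0,\infty)$. Then $\langle e_w,e_{w'}\rangle=2/(w+w')$. Put $\varphi(u)=f(u)\otimes e_{w(u)}$, with $\varphi(u)=0$ if $w(u)=0$. Thus

$$Z=\langle\varphi(u),\varphi(v)\rangle,\qquad\|\varphi(u)\|\le1.$$

Take the orthogonal decomposition $\varphi=\sum_{K\subseteq[N]}\varphi_K$. Here $\varphi_K$ depends only on the coordinates in $K$ and has mean zero in each of them. Put

$$\alpha_d=\sum_{|K|=d}\mathbb E\|\varphi_K\|^2,\qquad\text{so that}\quad\sum_d\alpha_d\le1.$$

Under any $P_r$, positions are independent and both marginals are uniform. So the cross terms vanish, and

$$\mathbb E_rZ=\sum_K\mathbb E_r\langle\varphi_K(u),\varphi_K(v)\rangle,\qquad \mathbb E_\rho Z=\sum_d\alpha_d\rho^d.\tag{10}$$

At $\rho=0$, (7) and (8) give

$$\alpha_0\le(2+o(1))\beta.\tag{11}$$

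At $\rho=1/2$, (10) gives $\mathbb E_{1/2}Z\le\alpha_0+\alpha_1/2+(1-\alpha_1)/4$. Rearranging, and using (7), (8) and (11),

$$\sum_{d\ge2}\alpha_d\le1-\alpha_1\le4\big(\alpha_0+\tfrac12-\mathbb E_{1/2}Z\big)=O(\varepsilon).\tag{12}$$

**Step 3: The number of set bits is concentrated.** Let $W$ now denote a median of $w$. It is positive by (9). Let $\psi(u)$ be $\ln(w(u)/W)$ clipped to $[-1,1]$. Since $Y$ is at most the ratio of the smaller weight to the larger,

$$|\psi(u)-\psi(v)|\le\min(2,\ln(1/Y))\le4(1-Y).$$

Choose $1-\gamma\in\Gamma$ with $\gamma\in[\varepsilon,2\varepsilon]$. Pairs that are not bad satisfy $1-Y\le2(1-D)+\varepsilon$. Also $\mathbb E_{1-\gamma}(1-D)^2\le\gamma^2+\gamma/N$. Decomposing $\psi$ as in (10),

$$2\gamma\operatorname{Var}\psi\le2\sum_K\big(1-(1-\gamma)^{|K|}\big)\mathbb E\psi_K^2=\mathbb E_{1-\gamma}(\psi(u)-\psi(v))^2=O(\varepsilon^2).$$

So $\operatorname{Var}\psi\to0$. As $0$ is a median of $\psi$, there is $\eta=o(1)$ with $\Pr[|w/W-1|>\eta]\le\eta$.

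Let $F(u)=f(u)$ when $|w(u)/W-1|\le\eta$, and $F(u)=0$ otherwise. Let $\mu_j=\mathbb EF_j$, so that $\sum_j\mu_j=(1+o(1))W$. By Cauchy–Schwarz,

$$\alpha_0=\mathbb E_0Z\ge\frac{\sum_j\mu_j^2}{(1+\eta)W}\ge(1-o(1))\frac Wm.\tag{13}$$

Put $\tilde\varphi(u)=F(u)\otimes e_W$. When $|w/W-1|\le\eta$,

$$\|\varphi-\tilde\varphi\|^2=1+\frac wW-\frac{4w}{w+W}=O(\eta).$$

Otherwise $\|\varphi-\tilde\varphi\|\le1$. Hence

$$\mathbb E\|\varphi-\tilde\varphi\|^2=o(1).\tag{14}$$

**Step 4: The implicit sample.** Let $\nu$ give mass $1/Q$ to each point of $[N]\times[Q]$. We construct a set $T\subseteq[N]\times[Q]$ with

$$V:=\nu(T)\le(1+o(1))W,\qquad \int_T\|\varphi_{\{i\}}(a)\|^2\,d\nu(i,a)=1-o(1).\tag{15}$$

Define

$$\ell_j(i,a)=\mathbb E[F_j\mid u_i=a]-\mu_j\in[-1,1],\qquad\tau_j=\int\ell_j^2\,d\nu.$$

Bessel's inequality gives $\tau_j+\mu_j^2\le\mu_j$. The degree-one part of $\tilde\varphi$ has squared norm $\sum_j\tau_j/W$, which tends to 1 by (12) and (14). So $\sum_j(\mu_j-\tau_j)\le\zeta^2W$ for some positive $\zeta=o(1)$.

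Fix $j$ with $\mu_j>0$, and put $H=\sum_i\ell_j(i,u_i)$. The summands are independent and centered, and $\mathbb E[F_jH]=\tau_j$. Since $F_j$ is Boolean, Hölder's inequality gives

$$\tau_j^4\le\mu_j^3\,\mathbb EH^4\le\mu_j^3\Big(\int\ell_j^4\,d\nu+3\tau_j^2\Big).$$

By convexity, $\tau_j^4/\mu_j^3\ge\mu_j-4(\mu_j-\tau_j)$. Also $\tau_j^2\le\mu_j^2\le\mu_j-\tau_j$. Consequently

$$\int\ell_j^2(1-\ell_j^2)\,d\nu\le6(\mu_j-\tau_j).$$

This also holds when $\mu_j=0$.

Let $T$ be the set of points at which $\ell_j^2\ge1-\zeta$ for some $j$. Then

$$\nu(T)\le\frac{\sum_j\tau_j}{1-\zeta}=(1+o(1))W,\qquad\frac1W\sum_j\int_{T^c}\ell_j^2\,d\nu\le6\zeta.$$

The second bound says that $\int_{T^c}\|\tilde\varphi_{\{i\}}(a)\|^2d\nu=o(1)$. Projection onto degree one is a contraction, so by (14) the same holds for $\varphi$. Since $\alpha_1\to1$, this proves (15). In particular $0<V\le N$, and (13) gives

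$$\frac1m\le(1+o(1))\frac{\alpha_0}V.\tag{16}$$

If $V/N\to1$ along a subsequence, then (11) and (16) give $m\ge(1-o(1))N/(2\beta)$. This finishes the proof, because $M\le N/(2\beta)$.

So assume that $p:=V/N$ stays bounded away from 1. By (11) and (12), we may pass to a subsequence on which

$$\frac{\alpha_0}{2\beta}\to x\in[0,1],\qquad\frac{1-\alpha_1}\varepsilon\to y<\infty,\qquad\hat\sigma^2:=4N_0\Big(\frac1V-\frac1N\Big)\to\sigma^2\in[0,\infty].$$

**Step 5: Moving the overlap.** We claim that

$$|x-ys|+\sigma\sqrt s\le\max(1,s)\qquad\text{for every }s>0.\tag{17}$$

Fix $s>0$. Fix $\sigma'\in[0,\sigma)$, or $\sigma'=0$ if $\sigma=0$. Implied constants in this step may depend on these choices and on the subsequence. Choose $\rho\in\Gamma$ within $1/Q$ of $2ts$. For either sign, put

$$\Delta=\pm\frac{2\beta\sigma'\sqrt s}{1-p},\qquad r=\rho+\Delta(\mathbf 1_T-p).$$

Then $\Delta=O(\beta)$, and $r=\rho(1+O(\varepsilon))$ everywhere. The overall mean of $r$ is $\rho$.

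*Bad pairs remain rare.* Include the indicators of copying in the sample space. Let $\Lambda_i$ be the likelihood ratio of $P_r$ to $P_\rho$ at position $i$. For $(u_i,v_i)=(a,b)$,

$$\Lambda_i=\frac{r(i,a)}\rho\quad\text{if copied},\qquad\Lambda_i=\frac{(1-r(i,a))(1-r(i,b))}{(1-\bar r_i)(1-\rho)}\quad\text{otherwise}.$$

Thus $\mathbb E_\rho\Lambda_i=1$ and $|\Lambda_i-1|=O(\varepsilon)$.

Let $\omega_i=\mathbb E_a(r(i,a)-\rho)^2$, with $a$ uniform. The copied case contributes $\omega_i/\rho$ to $\mathbb E_\rho(\Lambda_i-1)^2$. The other case contributes $O(\omega_i)$, since $(\bar r_i-\rho)^2\le\omega_i$. As $\sum_i\omega_i=N\Delta^2p(1-p)$,

$$\chi^2:=\sum_i\mathbb E_\rho(\Lambda_i-1)^2=(1+o(1))\frac{N\Delta^2p(1-p)}\rho=(2+o(1))\,L\,\frac{\sigma'^2}{\hat\sigma^2}.$$

Fix $q\in(1,2]$ with $\limsup q\sigma'^2/\hat\sigma^2<1$. Taylor expansion of $z^q$ at $z=1$ gives

$$\mathbb E_\rho\prod_i\Lambda_i^q\le\exp\Big((1+o(1))\frac{q(q-1)}2\chi^2\Big).$$

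By Hölder's inequality and (3),

$$P_r(\text{bad})\le\exp\Big(\frac{q-1}q\Big[(1+o(1))\frac{q\chi^2}2-\ln\frac1{\delta'}\Big]\Big)=e^{-\Omega(L)}=o(\beta).$$

By (8), $D$ has mean $2ts+o(\beta)$ and standard deviation $o(t)$ under $P_r$. So (7) yields

$$|\mathbb E_rZ-\rho|\le2\beta\big(\max(1,s)+o(1)\big).\tag{18}$$

*The estimate moves.* For mean-zero functions $h,h'$ on $[Q]$, the definition of $P_r$ gives

$$\mathbb E_r[h(u_i)h'(v_i)]=\mathbb E_a[rhh']+\frac{\mathbb E_a[(r-\rho)h]\;\mathbb E_a[(r-\rho)h']}{1-\bar r_i},$$

where $r=r(i,a)$. This bilinear form has norm $O(t)$, and its second term has norm $O(\beta^2)$. Norms multiply under tensor products. By (12), the terms of (10) with $|K|\ge2$ therefore total $O(t^2\varepsilon)=o(\beta)$. Using (15),

$$\begin{aligned}\mathbb E_rZ&=\alpha_0+\int r(i,a)\|\varphi_{\{i\}}(a)\|^2\,d\nu+o(\beta)\\&=\alpha_0+\rho\alpha_1+\Delta(1-p)+o(\beta)\\&=\rho+2\beta\big(x-ys\pm\sigma'\sqrt s+o(1)\big).\end{aligned}$$

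Compare this with (18) for both signs, and let $\sigma'\to\sigma$. This proves (17), and shows that $\sigma$ is finite.

**Step 6: The tradeoff.** Let $0<s\le1$. Apply (17) at $s$ and at $1/s$, and multiply the second inequality by $s^2$:

$$x-ys+\sigma\sqrt s\le1,\qquad ys-xs^2+\sigma s^{3/2}\le s.$$

Adding these and dividing by $1+s$ eliminates $y$:

$$x(1-s)+\sigma\sqrt s\le1.$$

Take $s=1$ if $x\le1/2$, take $s=(1-x)/x$ if $1/2<x<1$, and let $s\to0$ if $x=1$. In every case,

$$\sigma^2\le4\bar x(1-\bar x),\qquad\text{where }\bar x=\max(x,1/2).$$

Now (16) reads

$$\frac1m\le2\beta\,(x+o(1))\Big(\frac1N+\frac{\sigma^2+o(1)}{4N_0}\Big).\tag{19}$$

Since $1/M=\Theta(\beta/N+\beta/N_0)$, it follows that

$$\frac1m\le2\beta\Big(\frac{\bar x}N+\frac{\bar x^2(1-\bar x)}{N_0}\Big)+o\Big(\frac1M\Big)\le\frac{1+o(1)}M.$$

This completes the proof of Theorem 1. ∎

## B. PROOF OF THEOREM 2

**Upper bound.** If $N\le N_0$, then $M_\vee=N/(2\beta)$ and feature hashing suffices. Otherwise, let $x\in[1/3,1]$ be a maximizer in Theorem 2. Apply Lemma 2 with $y=0$ and $\sigma=1-x$. Then $R=0$, so the encoder is union-preserving. Its length is $\lceil M_\vee\rceil$, and its error is at most

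$$\beta\big(x+(1-x)\sqrt s+o(s^+)\big)\le(1+o(1))\beta s^+.$$

In both cases, rescale $\varepsilon$ as in §A.2.

**Lower bound.** Run the argument of §A.3. The case $V/N\to1$ is settled as before, since $M_\vee\le N/(2\beta)$. In the remaining case, we show that a union-preserving $f$ satisfies

$$\mathbb E_{1/2}Z\ge\tfrac12-o(\varepsilon).\tag{20}$$

Then (11) and (12) give $y=0$, and (17) at $s=1$ gives $\sigma\le1-x$. Substituting in (19) proves the theorem.

To sample from $P_{1/2}$, put each position in a set $C$ independently with probability $1/2$. Draw common letters on $C$, and complete them independently to $u$ and $v$. Let $w_C$ be the number of bits set by the features on $C$. Put

$$Z_C(u,v)=\frac{2w_C}{w(u)+w(v)}\le Z(u,v).$$

We first bound $Z-Z_C$. Obtain $v'$ from $v$ by redrawing its letters on $C$. Then $(u,v')\sim P_0$ and $(v,v')\sim P_{1/2}$. A bit of $f(u)\wedge f(v)$ that the features on $C$ do not set is also a bit of $f(v')$. Hence

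$$Z(u,v)-Z_C(u,v)\le4Z(u,v')\qquad\text{whenever }w(v')\le4w(v).$$

The condition holds if $Y(v,v')\ge1/4$. By (8) and Chebyshev's inequality, this fails with probability at most $\delta'+O(1/N)$. So $\mathbb E(Z-Z_C)\le4\alpha_0+o(\beta)=O(\beta)$. With (7) and (8),

$$\mathbb E\big(Z_C-\tfrac12\big)^2=O(\beta+\varepsilon^2)=o(\varepsilon).$$

Next, put $\Xi=|w(u)-w(v)|/(w(u)+w(v))$. Let $u'$ be a third independent completion of the letters on $C$. Write $Z_1=Z_C(u,u')$ and $Z_2=Z_C(v,u')$. If both are at least $1/4$, then

$$|w(u)-w(v)|=2w_C\,|Z_1^{-1}-Z_2^{-1}|\le32w_C|Z_1-Z_2|.$$

Since $w(u)+w(v)\ge2w_C$, this gives $\Xi\le16(|Z_1-\frac12|+|Z_2-\frac12|)$. The same inequality is trivial if $Z_1$ or $Z_2$ is below $1/4$. Thus $\mathbb E\,\Xi^2=o(\varepsilon)$.

Finally, $w_C\le\min(w(u),w(v))$. When $w_C>0$, we therefore have

$$\frac{w_C}{2w(u)}+\frac{w_C}{2w(v)}-Z_C=\frac{w_C(w(u)-w(v))^2}{2w(u)w(v)(w(u)+w(v))}\le\Xi^2.$$

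When $w_C=0$, the left side is zero. Given $u$, each set bit of $f(u)$ is set by a feature on $C$ with probability at least $1/2$. So (9) gives $\mathbb E[w_C/w(u)]\ge\frac12-\delta'$, and likewise for $v$. Taking expectations proves (20). ∎

## C. EXTENSION

**Fixed floors and additive error.** The condition $t\to0$ can be dropped at the cost of constant factors. The case $t=1$ is additive error $\varepsilon$.

**Corollary 3.** *Assume (3), except that $t\in(0,1]$ is arbitrary. Then*

$$m^*=\Theta\Big(\min\Big\{\frac N{\varepsilon t},\ \frac{\ln(1/\delta)}{\varepsilon^3t^2}\Big\}\Big).$$

*If also $N=o(N_0)$, then $m^*\sim N/(2\varepsilon t)$, and feature hashing attains this length.*

*Proof.* By Theorem 1 there is an absolute constant $c\in(0,1)$ with the following property. If $|G|\ge2N/\beta^2$, and $\varepsilon$, $t$, $\ln(1/\beta)/L$ and $L/(\beta N)$ are all at most $c$, then $M/2\le m^*\le2M$. Note that $M=\Theta(\min(N,N_0)/\beta)$.

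Requirement (2) becomes stronger when $(\varepsilon,t)$ is replaced by $(\varepsilon,ct)$. It becomes weaker when $(\varepsilon,t)$ is replaced by $(\varepsilon/c,ct)$, which leaves $\beta$ unchanged. Each replacement changes $M$ by at most a constant factor, and for the upper bound we may enlarge $G$. This proves the first claim.

If $N=o(N_0)$, use the second replacement with $c\to0$ so slowly that $\varepsilon/c\to0$ and $N\le cN_0$. The new threshold is $cN_0$, so Theorem 1 gives $m^*\ge(1-o(1))N/(2\beta)$. Lemma 1 gives the matching upper bound. ∎
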